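# An elementary convergence proof for the nested forward/backward algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested forward/backward algorithm of Chaffey and Sepulchre computes the response of a series/parallel circuit of maximal monotone elements. Their theorem guarantees convergence when the innermost element is coercive and Lipschitz and a matrix of gains has spectral radius less than one. A short scalar proof of this theorem is given. A three-term recurrence along the circuit produces a geometric sequence which bounds the steps of the algorithm. No fixed point theorem, adapted norm, estimate of matrix powers or Perron–Frobenius theory is needed. The same recurrence reduces the spectral condition to the positivity of a continued fraction at each of its stages.

## I. Introduction

Monotonicity is what allows a nonlinear circuit to be solved one element at a time. The concept arose in the work of Duffin [1] and Minty [2] on resistive networks, and later became a foundation of splitting methods in optimization. Chaffey and Sepulchre [3] brought these methods back to circuits. Their *nested forward/backward algorithm* sweeps through a series/parallel one-port from the innermost element to the terminals. Their main convergence result [3, Thm. 1] applies when a certain matrix of gains $\mathcal A$ has spectral radius $\rho(\mathcal A)<1$.

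The proof in [3] starts from a Lipschitz estimate for each update. It assembles these estimates into a vector inequality, compares that inequality with a linear system, takes an adapted norm from linear stability theory, and applies the Banach fixed point theorem. Arguments of this kind go back to Perov [4], and were developed for Gauss–Seidel type iterations by Robert, Charnay and Musy [5]. Perov's theorem is usually proved by controlling the powers of the matrix, through Gelfand's formula [6] or the construction of an order-preserving norm [7].

Later work on monotone circuits has turned to other algorithms [8]–[10]. The closest to this paper is that of Qu, Wu and Chaffey [10, Thm. 3.2], who prove a gain matrix theorem for a related iteration. They construct weights by a Neumann series and apply the Banach theorem in a weighted maximum norm.

These arguments treat the gain matrix as a general nonnegative matrix. In a nested circuit, however, each variable interacts only with its two neighbors. The message of this paper is that this structure makes the general theory unnecessary. The rate of convergence is the largest zero of a polynomial, and convergence follows by induction and a geometric series.

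We retain the circuit equations and the Lipschitz estimate of [3], and derive both below. The other two ideas are classical: bounding the steps of an iteration by a scalar sequence is Kantorovich's majorant method [11], and our sign argument is the one used for Sturm sequences of Jacobi matrices [12]. The contribution is to replace the remainder of the proof with them.

Section II shows the idea on three elements. Sections III and IV fix notation and describe the circuit and the algorithm. Section V states and proves the theorem. Section VI gives two consequences, which the proof does not use.

## II. Motivating example

Connect two nonlinear resistors $R_0$ and $R_1$ in series, place a conductance $G_2$ in parallel with the pair, and apply a current $i^\star$. With unit step sizes, the algorithm is

$$
i^{k+1}=(I+R_1)^{-1}\big(i^k-R_0(i^k)+v^k\big),\qquad
v^{k+1}=(I+G_2)^{-1}\big(v^k-i^{k+1}+i^\star\big).
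$$

Suppose that the slopes of $R_0$ lie in $[1/2,3/2]$, and those of $R_1$ and $G_2$ are at least $1$. The step lengths $d_1^k=|i^{k+1}-i^k|$ and $d_2^k=|v^{k+1}-v^k|$ then satisfy

$$
2d_1^{k+1}\le \tfrac12 d_1^k+d_2^k,\qquad 2d_2^{k+1}\le d_2^k+d_1^{k+1}.
$$

We look for a geometric sequence $z^k(1,w_2)$ which satisfies these with equality. The first equation gives $w_2=2z-1/2$. The second requires the polynomial $w_3=(2z-1)w_2-z$ to vanish.

At the zero of $w_2$ we have $w_3=-z<0$. Hence $w_3$ has a zero further to the right, where $w_2$ is positive. This zero is $r=(2+\sqrt2)/4<1$. A multiple of $r^k(1,w_2)$ bounds the first step, and therefore every later step, so the iteration converges. The same argument works at any depth of nesting.

## III. Maximal monotone relations

Let $\mathcal H$ be a real Hilbert space, such as the space $L_{2,T}$ of $T$-periodic signals which are square integrable over a period. Operators on $\mathcal H$ may be set-valued. Sums are taken pointwise, and $u\in S^{-1}(y)$ means $y\in S(u)$.

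**Definition 1.** An operator $S$ is *monotone* if $\langle u-u',y-y'\rangle\ge0$ whenever $y\in S(u)$ and $y'\in S(u')$, and *maximal monotone* if it also has no proper monotone extension. For $\mu,\lambda>0$, it is *$\mu$-coercive* if all such pairs satisfy $\langle u-u',y-y'\rangle\ge\mu\|u-u'\|^2$, and *$\lambda$-Lipschitz* if they satisfy $\|y-y'\|\le\lambda\|u-u'\|$.

As in [3], Lipschitz constants are positive and circuit elements are maximal monotone. By Minty's theorem [13], the resolvent $(I+\alpha S)^{-1}$ of a maximal monotone operator is a $1$-Lipschitz map defined on all of $\mathcal H$, for every $\alpha>0$. This serves only to ensure that the algorithm and its gains are well defined.

## IV. Nested one-port circuits

### A. Circuit equations

Given a port voltage $v^\star$, the problem considered in [3] is to find a current

$$
i_n\in\Big(R_n+\big(G_n+(\cdots+(R_1+R_0)^{-1}\cdots)^{-1}\big)^{-1}\Big)^{-1}(v^\star), \tag{1}
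$$

where $R_0:\mathcal H\to\mathcal H$ is single-valued. Put $m=2n-1$, and number the other elements and the variables from the inside out:

$$
(M_1,\dots,M_m)=(R_1,G_2,R_2,\dots,G_n,R_n),\qquad
(u_1,\dots,u_m)=(i_1,v_1,i_2,\dots,v_{n-1},i_n).
$$

Nothing below depends on $m$ being odd. Even $m$ describes a current-driven circuit, as in Section II.

Let $Z_1=M_1+R_0$ and $Z_j=M_j+Z_{j-1}^{-1}$, so that (1) reads $v^\star\in Z_m(u_m)$. For $j\ge2$, the inclusion $u_{j+1}\in Z_j(u_j)$ means that some $u_{j-1}$ satisfies both $u_{j+1}-u_{j-1}\in M_j(u_j)$ and $u_j\in Z_{j-1}(u_{j-1})$. The solutions of (1) are therefore exactly the components $u_m$ of the solutions of Kirchhoff's equations

$$
u_{j+1}-u_{j-1}\in M_j(u_j),\qquad j=1,\dots,m, \tag{2}
$$

where $u_0=R_0(u_1)$ and $u_{m+1}=v^\star$.

### B. The nested forward/backward algorithm

Choose step sizes $\alpha_j>0$ and write $J_j=(I+\alpha_jM_j)^{-1}$. Starting from $u^0\in\mathcal H^m$, Algorithm 1 of [3] performs, in order of increasing $j$, the updates

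$$
u_j^{k+1}=J_j\big(u_j^k-\alpha_ju_{j-1}^{k+1}+\alpha_ju_{j+1}^k\big),\qquad j=1,\dots,m, \tag{3}
$$

where $u_0^{k+1}=R_0(u_1^k)$ and $u_{m+1}^k=v^\star$. By the definition of $J_j$, the fixed points of (3) are the solutions of (2).

## V. Convergence of the nested algorithm

Let $\gamma_j$ be a Lipschitz constant of $J_j$, let $\beta_1$ be a Lipschitz constant of $I-\alpha_1R_0$, and set $\beta_j=1$ for $j\ge2$. Define the $m\times m$ matrix $\mathcal A$ by the rule that $y=\mathcal Ax$ when

$$
y_j=\gamma_j\big(\beta_jx_j+\alpha_jy_{j-1}+\alpha_jx_{j+1}\big),\qquad j=1,\dots,m, \tag{4}
$$

with $y_0=x_{m+1}=0$.

This is the matrix displayed in [3, Thm. 1], as one sees by taking $x$ to be a unit vector. The first column starts with $\gamma_1\beta_1$. Column $l\ge2$ is zero above row $l-1$, and has the entries $\gamma_{l-1}\alpha_{l-1}$ and $\gamma_l(1+\gamma_{l-1}\alpha_{l-1}\alpha_l)$ in rows $l-1$ and $l$. Below the diagonal, an entry in row $j$ is $\alpha_j\gamma_j$ times the entry above it. (The statement in [3] interchanges the labels $R_j$ and $G_j$ when defining the $\gamma_j$. We follow the indexing of its algorithm and proof.)

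**Theorem 1** (Chaffey and Sepulchre). *Let $R_0:\mathcal H\to\mathcal H$ be coercive and Lipschitz, let $M_1,\dots,M_m$ be maximal monotone, and suppose that $\rho(\mathcal A)<1$. Then, for every input $v^\star$ and every initialization, the iteration (3) converges in norm to the unique solution $u$ of (2), and*

$$
\|u_j^k-u_j\|=O\big(\rho(\mathcal A)^k\big),\qquad j=1,\dots,m.
$$

*In particular, $u_m^k$ converges to the unique solution of (1).*

Uniqueness and the rate are not part of the statement in [3], but come with the proof. The $M_j$ may be set-valued. Apart from the spectral condition, the proof uses only that $J_j$ and $I-\alpha_1R_0$ are maps on $\mathcal H$ with the given Lipschitz constants.

**Example 1.** In Section II, $\alpha_1=\alpha_2=1$ and $\beta_1=\gamma_1=\gamma_2=1/2$, so

$$
\mathcal A=\begin{pmatrix}1/4&1/2\\ 1/8&3/4\end{pmatrix}.
$$

Its characteristic polynomial is $z^2-z+1/8=w_3/4$. The rate $r$ found there is thus an eigenvalue of $\mathcal A$. This is the only way in which $\mathcal A$ enters the proof.

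*Proof of Theorem 1.* We first construct the geometric sequence. Set $w_0=0$ and $w_1=1$, and solve

$$
zw_j=\gamma_j\big(\beta_jw_j+\alpha_jzw_{j-1}+\alpha_jw_{j+1}\big),\qquad j=1,\dots,m, \tag{5}
$$

successively for $w_2,\dots,w_{m+1}$. Each $w_{j+1}$ is a polynomial in $z$ of degree $j$ with positive leading coefficient, and $w_2$ vanishes at $\gamma_1\beta_1>0$. Let $r>0$ be the largest real zero of any of these polynomials, and evaluate them all at $z=r$. They are positive to the right of $r$, so every $w_j\ge0$.

If $w_j=0$ for some $2\le j\le m$, then (5) forces $w_{j-1}=0$, and so on down to $w_1=0$, which is false. Hence $w_1,\dots,w_m>0$, and the polynomial which vanishes is $w_{m+1}$. Now (5) is (4) with $x_j=w_j$ and $y_j=rw_j$. Thus $r$ is an eigenvalue of $\mathcal A$, and $r\le\rho(\mathcal A)<1$.

We now bound the steps. Let $d_j^k=\|u_j^{k+1}-u_j^k\|$ for $1\le j\le m$, and set $d_0^k=d_{m+1}^k=0$. Subtract consecutive instances of (3), keeping $I-\alpha_1R_0$ together when $j=1$. The triangle inequality gives

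$$
d_j^{k+1}\le\gamma_j\big(\beta_jd_j^k+\alpha_jd_{j-1}^{k+1}+\alpha_jd_{j+1}^k\big). \tag{6}
$$

Choose $C$ such that $d_j^0\le Cw_j$ for all $j$. Then $d_j^k\le Cr^kw_j$ for all $j$ and $k$, by induction in the order of the updates, since (6) and (5) give

$$
d_j^{k+1}\le Cr^k\gamma_j\big(\beta_jw_j+\alpha_jrw_{j-1}+\alpha_jw_{j+1}\big)=Cr^{k+1}w_j.
$$

The steps are summable, so $u_j^k$ has a limit $u_j$, with

$$
\|u_j^k-u_j\|\le \frac{Cw_j}{1-r}\,r^k.
$$

By continuity, $u$ is a fixed point of (3), and so solves (2).

If $u'$ is another solution, the distances $\|u_j-u_j'\|$, regarded as constant sequences in $k$, also satisfy (6). The same induction bounds them by a multiple of $r^k$ for every $k$, so $u'=u$. ∎

The arguments recalled in Section I pass from an estimate such as (6) to convergence through a general theorem on matrices of spectral radius less than one. Quoting Perov's theorem would cover that passage in a line, but the passage is the substance of Theorem 1. Here it is proved in full, and the general matrix theorem is replaced by the observation that a zero of one of the $w_j$ would propagate inwards to $w_1$. This observation is specific to variables coupled in a chain.

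## VI. Consequences

### A. A scalar form of the convergence condition

The recurrence (5) allows the hypothesis of Theorem 1 to be checked in $O(m)$ operations, without forming $\mathcal A$.

**Proposition 1.** *Let $c_j=(1-\gamma_j\beta_j)/(\alpha_j\gamma_j)$. Then $\rho(\mathcal A)<1$ if and only if the numbers*

$$
q_1=c_1,\qquad q_j=c_j-\frac1{q_{j-1}},\quad j=2,\dots,m,
$$

*are all defined and positive.*

*Proof.* The construction of the eigenvalue $r$ and its positive eigenvector $w$ did not use the spectral condition. We first show that $r=\rho(\mathcal A)$. Let $\mathcal Ax=\zeta x$, scaled so that $\max_j|x_j|/w_j=1$. As $\mathcal A$ has nonnegative entries, $|\zeta||x_j|\le(\mathcal Aw)_j=rw_j$ for every $j$, so $|\zeta|\le r$.

By (5), the ratios $Q_j(z)=w_{j+1}(z)/w_j(z)$ satisfy

$$
Q_j(z)=\frac{z-\gamma_j\beta_j}{\alpha_j\gamma_j}-\frac z{Q_{j-1}(z)},
$$

with the last term absent for $j=1$. If $r<1$, then $w_1(1),\dots,w_{m+1}(1)$ are positive, and so is each $q_j=Q_j(1)$.

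Conversely, suppose that every $q_j>0$, and let $z\ge1$. The first fraction above is at least $zc_j$, so induction gives $Q_j(z)\ge zq_j\ge q_j>0$. None of $w_2,\dots,w_{m+1}$ can then vanish on $[1,\infty)$, and $r<1$. ∎

If $M_j$ is $\mu_j$-coercive, we may take $\gamma_j=1/(1+\alpha_j\mu_j)$. When this choice is made for every $j$,

$$
c_1=\mu_1+\frac{1-\beta_1}{\alpha_1},\qquad c_j=\mu_j\quad(j\ge2),
$$

and the convergence condition does not depend on $\alpha_2,\dots,\alpha_m$. Qu, Wu and Chaffey found the analogous independence for their iteration by a Schur complement argument [10, Prop. 3.3 and Rem. 3.5].

**Example 2.** The circuit of [3, Ex. 1] has $m=2$, three $1$-coercive elements, and a $2$-Lipschitz innermost element. We may take $\beta_1=(1-2\alpha_1+4\alpha_1^2)^{1/2}$. Since $q_2=1-1/q_1$, the test reduces to $q_1>1$. This is equivalent to $\beta_1<1$, that is, to $\alpha_1<1/2$. The interval found graphically in [3] for equal step sizes therefore holds for every $\alpha_2>0$.

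### B. Periodic responses

The second theorem of [3] follows from the case $m=1$. The estimate used here is due to Zarantonello [14], and is also the one used in [3].

**Corollary 1** ([3, Thm. 2]). *Suppose that a one-port is built by sums and inversions from maps $L_{2,T}\to L_{2,T}$, and that each operator which is inverted is coercive and Lipschitz. Then every input in $L_{2,T}$ has exactly one output in $L_{2,T}$.*

*Proof.* A sum of maps on $L_{2,T}$ is again such a map. By induction on the construction, it suffices to show that a $\mu$-coercive, $\lambda$-Lipschitz map $F$ is a bijection. For $\alpha_1=\mu/\lambda^2$, expanding the square gives

$$
\|(I-\alpha_1F)(x)-(I-\alpha_1F)(x')\|^2\le(1-\mu^2/\lambda^2)\|x-x'\|^2.
$$

Take $m=1$, $R_0=F$, $M_1=0$ and $\gamma_1=1$. Then $\mathcal A=(\beta_1)$, and $\beta_1$ may be chosen in $(0,1)$. By Theorem 1, $F(u)=v^\star$ has exactly one solution for every $v^\star$. ∎

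## VII. Conclusions

Under the spectral condition of Chaffey and Sepulchre, convergence of the nested forward/backward algorithm follows from one scalar recurrence and one induction, both of which follow the order of the elements in the circuit. The recurrence also gives a bound on the rate and a continued fraction form of the condition. The condition itself is unchanged, and the question raised in [3] of finding a less conservative one is not addressed here.
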